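# Lower Bounds on the Number of Integrators in Exact Least Absolute Deviation Neural Networks With One Layer of Limiters

Claude

*Autonomous unpublished manuscript*

## Abstract

The network of Wang and Peterson solves least absolute deviation (LAD) problems exactly with adders, limiters, and integrators. It spends an integrator on every data sample, even when a single parameter is estimated. We bound how far this cost can be reduced in networks with one layer of limiters and arbitrary real weights. For the median of an odd number $M$ of samples, we assume only that equilibria exist and that all of them give the exact answer. Then a network with $O(M)$ limiters needs $\Omega(M)$ integrators, a network with $L\ge M$ limiters needs $\Omega(M^2/(L\log^3M))$, and a network of polynomial size needs $M^{\Omega(1)}$. If the equilibrium is unique, or can be chosen continuously in the data, a bound holds for every design matrix and every estimation criterion: exact rejection of $s$ arbitrary outliers takes $\Omega(s/\log^2L)$ integrators. Stable, globally convergent networks of quadratic size show that this last bound is tight up to $O(\log^2M)$ for the median, and that its analogue for an inequality-constrained LAD problem is tight up to $O(\log M)$.

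**Index Terms**—Circuit complexity; least absolute deviation (LAD); lower bounds; median; neural network (NN); outlier rejection.

## I. Introduction

LAD estimation is valued in signal processing because a minority of grossly wrong samples need not disturb the estimate. With linear constraints, the problem is

$$\text{minimize }\|Ax-b\|_1\quad\text{subject to }C^Tx=d,\ E^Tx\le f,\tag{1}$$

where $A\in\mathbf R^{M\times N}$. Its simplest case has no constraints, a single column of ones for $A$, and odd $M$. The solution is then the median of $b$.

Analog networks for (1) have been studied at least since Cichocki and Unbehauen [2]. For $P$ equality constraints, Wang and Peterson [1] gave a network that converges to an exact solution from every initial state. It consists of adders, one layer of $M$ limiters, and $N+M+P$ integrators. Other designs, earlier and later, also aim at small size [3]–[5]. In fitting problems $M$ is usually far larger than $N$, so most integrators in [1] hold auxiliary variables. We ask whether a different wiring of the same components, perhaps with many more limiters, can do without them.

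The closest earlier lower bound known to us is that of Malitsky and Tam [7], which extends work of Ryu [6]. A splitting method for a sum of $M$ arbitrary maximal monotone operators, evaluating each resolvent once per step, must store $M-1$ copies of the unknown. That theorem does not cover networks tailored to LAD or networks with additional limiters. The bound of Wagstaff *et al.* [8] for sum decompositions allows no feedback, and each unit there reads one sample. For feedforward rectifier networks, one hidden layer cannot compute the maximum of three numbers [9], while two layers of unrestricted width compute every continuous piecewise linear function [12]. Width bounds for the maximum and the median appear in [10], [11]. These results do not bound the state dimension of a feedback network.

We allow feedback and arbitrary real weights, and every limiter may read all samples and all states. Let $n$ count integrators and $L$ count absolute value units, two of which make a limiter. A network is *exact* if it has an equilibrium for all data and every equilibrium gives the correct output. We prove the following.

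1) Suppose that a network exactly rejects $s$ outliers and has a continuous choice of equilibria. Then $s<3n\log_2^2(4L)$, whatever criterion it uses (Theorem 1). With a bounded number of integrators, it needs $L=2^{\Omega(\sqrt s)}$.

2) Every exact median network with $L=O(M)$ has $n=\Omega(M)$. For all $L\ge M$ it has $nL=\Omega(M^2/\log^3M)$, and polynomial $L$ forces $n=M^{\Omega(1)}$ (Theorem 2). For the median, the network of [1] has $n=M+1$ and $L=2M$. Its integrator count is thus optimal up to a constant among networks of linear size.

3) At quadratic size, Theorem 1 is tight up to logarithmic factors (Theorem 3).

All bounds concern exact solutions and a single layer of limiters. Approximate networks, discontinuous sign units, and limiters that feed other limiters without an intervening integrator are not covered. The multipliers of the network in [1] jump at tied data, so that network falls under Theorem 2 and not under Theorem 1.

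The proofs borrow the halving argument [13] and witness sets [14] from learning theory and combinatorics. They also adapt random restrictions [15] and coding along a random order [16] from Boolean circuit complexity. Random restrictions were applied to feedforward rectifier networks in [9].

Section II defines the model and collects lemmas. Section III proves the lower bounds, Section IV gives the constructions, and Section V concludes.

## II. Preliminary Definitions and Lemmas

A vector is *$s$-sparse* if it has at most $s$ nonzero entries. The unit vectors are $e_i$, and $\binom L{\le n}=\sum_{a\le n}\binom La$.

**Definition 1 (One-Layer Map).** A one-layer map with $L$ rectifiers has the form

$$G(p)=G_0(p)+\sum_{k=1}^L\omega_k|\ell_k(p)|,\tag{2}$$

where $G_0$ is an affine map, the $\ell_k$ are affine functions, and the $\omega_k$ are vectors. It is *homogeneous* if $G_0$ and all $\ell_k$ are linear.

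The limiter $\frac12(|\xi+1|-|\xi-1|)$ uses two rectifiers, and $\max\{0,\xi\}$ uses one. Zero weights are allowed, so $L$ can always be increased.

**Definition 2 (Network).** For $n,L\ge1$, an $(n,L)$-network with data $b\in\mathbf R^M$ is a system

$$\frac{du}{dt}=F(u,b),\qquad x=H(u,b),\qquad u\in\mathbf R^n,\tag{3}$$

in which $G=(F,H)$ is a one-layer map with $L$ rectifiers. The weights may depend in any way on the problem matrices, but not on $b$. A zero of $G$ is an equilibrium with output zero.

**Definition 3 (Exactness).** A network is *exact* for a problem if, for every $b$, it has an equilibrium and the output at every equilibrium solves the problem. It *rejects $s$ outliers* for $A$ if, whenever $b=Ax+r$ with $r$ being $s$-sparse, it has an equilibrium and every equilibrium has output $x$.

A network that converges from every initial state to an equilibrium with correct output is exact, because it can be started at any equilibrium.

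**Definition 4 (Local Form).** Write $\ell_k(u,b)=v_k^Tu+a_k^Tb+c_k$. Let $\ell_k'$ and $G_0'$ be the linear parts of $\ell_k$ and $G_0$. The *sign vector* of a point lists the signs of the $\ell_k$ there. For $\sigma\in\{-1,0,1\}^L$, define the *active set* $I_\sigma=\{k:\sigma_k=0\}$, the space $V_\sigma=\operatorname{span}\{v_k:k\in I_\sigma\}$, and

$$G_\sigma=G_0'+\sum_{k\notin I_\sigma}\sigma_k\omega_k\ell_k'+\sum_{k\in I_\sigma}\omega_k|\ell_k'|.$$

The map $z\mapsto G_\sigma(z,0)$ is linear on $V_\sigma^\perp$. Let $W_\sigma$ be the image of $V_\sigma^\perp$, and let $\Pi_\sigma$ be the orthogonal projection onto $W_\sigma^\perp$.

A set $B$ of rectifiers is *independent* if the vectors $v_k$, $k\in B$, are linearly independent. By the span of $B$ we mean the span of these vectors. For independent $B$, let $J_B$ be the unique linear map from $\mathbf R^M$ into this span such that $\ell_k'(J_B\delta,\delta)=0$ for all $k\in B$ and all $\delta$.

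**Lemma 1 (Standard Facts [17]–[19]).**

(i) Any $L$ affine functions on $\mathbf R^d$ realize at most $\sum_{a\le d}2^a\binom La\le(2L+1)^d$ sign vectors.

(ii) A graph with $\nu\ge1$ vertices and $e$ edges has at least $\nu^2/(\nu+2e)$ pairwise nonadjacent vertices.

(iii) A nonzero multilinear polynomial of degree at most $h$ is nonzero on at least a fraction $2^{-h}$ of $\{0,1\}^l$. It is also nonzero at some point with at most $h$ ones, namely the indicator of a minimal monomial.

**Lemma 2.** Let $g$ be a homogeneous one-layer map with at most $L$ rectifiers, and let $m=\lfloor\log_2L\rfloor+2$. If $g$ vanishes at all nonnegative $m$-sparse vectors, it vanishes at all nonnegative vectors.

*Proof:* We may take $g$ to be scalar. On the nonnegative orthant, absorb into the linear part every form that does not change sign. Merge proportional forms and discard terms of weight zero. If no form remains, then $g$ is linear on the orthant and vanishes on the axes, and we are done.

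Otherwise, some remaining form has coefficients of opposite signs in two coordinates $i,j$. Consider all remaining forms with this property, scaled to have $i$th coefficient 1. While more than one is left, choose a coordinate in which they do not all agree, and keep those with a least frequent value there. Each choice keeps at most half. Let $S$ consist of $i$, $j$, and the chosen coordinates, so $|S|\le m$.

On $\mathbf R^S$, no other form is a nonzero multiple of the surviving one. The kernel of the surviving form meets the open positive orthant of $\mathbf R^S$. At a generic point of this intersection, all other terms are locally linear on $\mathbf R^S$. So $g$ restricted to $\mathbf R^S$ is not differentiable there, although it vanishes nearby. This is a contradiction. ∎

**Lemma 3.** Let $(u,b)$ be a zero of $G$ with sign vector $\sigma$.

(i) $G(u+z,b+\delta)=G_\sigma(z,\delta)$ for all small $(z,\delta)$.

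(ii) $\Pi_\sigma G_\sigma(z,\delta)$ does not change when a vector of $V_\sigma^\perp$ is added to $z$.

(iii) If $\Pi_\sigma G_\sigma(z,\delta)=0$, then $G(\cdot,b+t\delta)$ has a zero for all small $t>0$.

*Proof:* Nonzero signs persist near $(u,b)$, which gives (i). For $z'\in V_\sigma^\perp$ we have

$$G_\sigma(z+z',\delta)=G_\sigma(z,\delta)+G_\sigma(z',0),$$

which gives (ii). In (iii), we can choose $z'$ so that this sum vanishes. Then $u+t(z+z')$ is the required zero, by (i). ∎

## III. Theory of Integrator Lower Bounds

### A. Networks With a Continuous Choice of Equilibria

Besides outlier rejection, we consider the constrained LAD problem

$$\text{minimize }|x-b_1|\quad\text{subject to }x\le b_2,\ \dots,\ x\le b_M,\tag{4}$$

whose solution is $\min_ib_i$.

**Theorem 1.** Suppose that an $(n,L)$-network either

(a) rejects $s$ outliers for some matrix $A$, or

(b) is exact for (4), in which case put $s=M-1$.

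Suppose also that an equilibrium can be chosen as a continuous function of $b$ on the set of $s$-sparse data. This holds in particular if the equilibrium is unique for these data. Then

$$s<3n\log_2^2(4L).\tag{5}$$

The theorem follows from the next proposition, which shows that a network that is too small has an equilibrium with a wrong output.

**Proposition 1.** Let $u(b)$ be continuous, with $G(u(b),b)=0$, on the set of nonnegative $s$-sparse vectors $b$. If $s\ge3n\log_2^2(4L)$, then this set contains a point $b^0$ such that, for every $\delta\ge0$, the map $G(\cdot,b^0+t\delta)$ has a zero for all small $t>0$.

*Proof:* Let $m=\lfloor\log_2L\rfloor+2$. The assumption gives

$$s\ge m\bigl(1+n\log_{4/3}(L+1)\bigr).$$

For a set $I$ of rectifiers, let $\Phi(I)$ count its independent subsets, including the empty one. Then $1\le\Phi(I)\le(L+1)^n$. Let $I(b)$ be the active set at $(u(b),b)$.

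Start at $b=0$. As long as possible, move to a nonnegative $s$-sparse $b'$ that has at most $m$ more nonzero entries than $b$ and satisfies $\Phi(I(b'))\le\frac34\Phi(I(b))$. There are at most $n\log_{4/3}(L+1)$ moves, so the process stops at an $(s-m)$-sparse point $b^0$. Let $\sigma$ be the sign vector at $(u(b^0),b^0)$.

Call $\delta$ *admissible* if it is nonnegative, $m$-sparse, and small enough that all nonzero signs of $\sigma$ persist at $(u(b^0+\delta),b^0+\delta)$. By continuity, all sufficiently small nonnegative $m$-sparse vectors are admissible. For admissible $\delta$,

$$I(b^0+\delta)\subseteq I_\sigma,\qquad\Phi(I(b^0+\delta))>\tfrac34\Phi(I_\sigma).$$

Hence, for any two admissible $\delta,\delta'$, the intersection $I$ of their active sets has $\Phi(I)>\frac12\Phi(I_\sigma)$. This forces $I$ to span $V_\sigma$. Indeed, a rectifier of $I_\sigma$ outside the span of $I$ could be added to every independent subset of $I$, giving $\Phi(I_\sigma)\ge2\Phi(I)$.

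Let $z(\delta)$ be the orthogonal projection of $u(b^0+\delta)-u(b^0)$ onto $V_\sigma$. Choosing a basis $B\subseteq I$ of $V_\sigma$, we obtain

$$z(\delta)=J_B\delta\quad\text{and}\quad z(\delta')=J_B\delta'\quad\text{with the same }B.\tag{6}$$

Fix a set $S$ of at most $m$ coordinates. Choose an admissible $\delta'\in\mathbf R^S$ at which any two maps $J_B$ that differ on $\mathbf R^S$ take different values. By (6), $z$ agrees with one linear map on all admissible vectors in $\mathbf R^S$. The maps for different $S$ agree on common axes. So there is a single linear map $J$ with $z(\delta)=J\delta$ for all admissible $\delta$.

By Lemma 3(i), (ii) and homogeneity, the map $g(\delta)=\Pi_\sigma G_\sigma(J\delta,\delta)$ vanishes at all nonnegative $m$-sparse vectors. By Lemma 2 it vanishes at every $\delta\ge0$. Lemma 3(iii) finishes the proof. ∎

*Proof of Theorem 1:* We first check the claim about uniqueness. The pairs $(u,b)$ with $F(u,b)=0$ and $s$-sparse $b$ form a finite union of closed polyhedra. If the equilibrium is unique, each polyhedron is the graph of an affine map over a closed set. The equilibrium is therefore continuous in $b$.

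Suppose that (5) fails. In case (a), fix $x^1\ne0$. After changing the signs of some data coordinates and the corresponding rows of $A$, we may assume $Ax^1\ge0$. The output is zero for $s$-sparse data, so Proposition 1 applies. It gives an equilibrium with output zero for the data $A(tx^1)+b^0$. The output should be $tx^1\neq0$, a contradiction.

In case (b), apply Proposition 1 with $\delta=(1,\dots,1)^T$. It gives output zero for strictly positive data, again a contradiction. ∎

**Corollary.** Suppose that a feedforward ReLU network of any depth computes the minimum of $M$ numbers. If it has $L$ hidden neurons, of which $n\ge1$ lie beyond the first hidden layer, then $M-1<3n\log_2^2(4L)$.

*Proof:* Give each of the $n$ neurons an integrator that relaxes to its preactivation, and let the neuron read this integrator. The resulting network is exact for (4) and has a unique equilibrium. ∎

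### B. Networks With Arbitrary Equilibrium Sets

We now drop the continuity assumption.

**Theorem 2.** Let an $(n,L)$-network be exact for the median of $M=2s+1\ge3$ samples.

(a) If $L\le\lambda M$, then $n\ge c(\lambda)M$, where $c(\lambda)>0$ depends only on $\lambda$.

(b) If $L\ge M$, then for every integer $h\ge1$,

$$n^{h^2}L\ge c_h\frac{M^{h+1}}{(\ln M)^{h^2+h+1}},\tag{7}$$

where $c_h>0$ depends only on $h$.

Taking $h=1$ gives $nL\ge c_1M^2/\ln^3M$. If $L\le M^\kappa$ for a fixed integer $\kappa\ge2$, then $h=2\kappa-2$ gives $n=\Omega(M^{1/(4\kappa-4)}/\ln^2M)$.

The proof uses only the following consequence of exactness:

$$\text{for }b\ge0,\quad G(\cdot,b)\text{ has a zero if and only if }b\text{ is }s\text{-sparse}.\tag{8}$$

We make $s$ samples positive, one at a time and in random order. Near the end, the local form of the network must exclude many continuations, since it may not accept more than $s$ positive samples. A small state has too few configurations to anticipate which continuation will occur. Three propositions make this precise.

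**Proposition 2.** For all small $\varepsilon>0$ and every sequence $\tau=(\tau_1,\dots,\tau_s)$ of distinct indices, there are points

$$p_j=(u^j,b^j),\qquad b^j=\sum_{a\le j}\varepsilon^ae_{\tau_a},\qquad0\le j\le s,$$

such that $G$ vanishes on their convex hull, and a nonzero sign of $\ell_k(p_j)$ persists at all later points.

*Proof:* The zero set of $G$ is a finite union of closed convex polyhedra, on each of which every $\ell_k$ is nonnegative or nonpositive. Put $b^j(t)=\sum_{a\le j}t^ae_{\tau_a}$. By (8), one such polyhedron $\mathcal P$ has a projection containing $b^s(t)$ for arbitrarily small $t>0$.

Write this projection as a finite system of inequalities of the form "affine function $\ge0$". At $b^s(t)$, each function becomes a polynomial in $t$ that is zero or has positive lowest coefficient. Its truncations have the same property. So the projection contains $b^0(2\varepsilon),\dots,b^s(2\varepsilon)$ for all small $\varepsilon$.

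Lift these affinely independent points to $\mathcal P$ and interpolate affinely. Let $p_j$ be the image of $b^j(\varepsilon)$. It is a convex combination of the first $j+1$ lifts with strictly positive weights. Thus $\ell_k(p_j)=0$ exactly when $\ell_k$ vanishes at all these lifts, and both claims follow. ∎

Fix one such chain for each $\tau$, with a common $\varepsilon$. Let $\sigma_j$ be the sign vector at $p_j$, and abbreviate the objects of Definition 4 as $I_j,V_j,W_j,\Pi_j$. The sets $I_j$ and the spaces $V_j$ decrease with $j$. The spaces $W_j$ increase, because $G_{\sigma_{j+1}}(z,0)=G_{\sigma_j}(z,0)$ for $z\in V_j^\perp$.

Choose a basis in $I_s$ and extend it successively within $I_{s-1},\dots,I_0$. This gives an independent set $B$ such that $B\cap I_j$ spans $V_j$ for every $j$. Put

$$\alpha_k(\delta)=\ell_k'(J_B\delta,\delta),\qquad g_j(\delta)=\Pi_jG_{\sigma_j}(J_B\delta,\delta).$$

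Let $S_k=\{c:\alpha_k(e_c)\ne0\}$. These sets depend only on $B$. Let $U_j$ be the set of indices other than $\tau_1,\dots,\tau_j$, so $|U_j|\ge M/2$.

For $i\le j$, the rectifiers of $B\cap I_j$ vanish at both $p_i$ and $p_j$. Therefore

$$u^j-u^i-J_B(b^j-b^i)\in V_j^\perp.\tag{9}$$

We record four facts.

- **(F1)** If $i\le j$ and $v_k\in V_j$, then $\ell_k(p_j)-\ell_k(p_i)=\alpha_k(b^j-b^i)$. This follows from (9).
- **(F2)** If $k\in I_j$, then $S_k\subseteq U_j$. Apply (F1) to consecutive points up to $p_j$.
- **(F3)** If $i\le j$ and $V_i=V_j$, then $g_i(b^j-b^i)=0$. The segment from $p_i$ to $p_j$ consists of zeros of $G$, so this follows from Lemma 3(i), (ii) and (9).
- **(F4)** A nonnegative zero of $g_j$ supported in $U_j$ has at most $s-j$ nonzero entries. This follows from Lemma 3(iii) and (8).

From now on, $\tau$ is uniformly random. Given positive integers $m,y$ and a time $j_0\le s$, call $\tau$ *narrow* if there is a set $X$ of indices with

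$$|X|\le ym,\qquad|S_k\setminus X|\le m\quad\text{for all }k\in I_{j_0}.\tag{10}$$

The same $X$ then works at all later times.

**Proposition 3.** If $j_0\ge M/5$, the probability that $\tau$ is not narrow is at most

$$\binom L{\le n}\binom L{\le y}e^{-ym/5}.$$

*Proof:* Suppose that $\tau$ is not narrow. Start with $X=\emptyset$. While $|X|\le ym$, add a set $S_k$, $k\in I_{j_0}$, that contributes more than $m$ new indices. After at most $y$ additions, $|X|>ym$. By (F2), $X$ avoids $\tau_1,\dots,\tau_{j_0}$.

For a fixed $B$ and a fixed family of rectifiers, this has probability at most $(1-j_0/M)^{ym}\le e^{-ym/5}$. A union bound finishes the proof. ∎

Let $g$ be a homogeneous one-layer map. Call a sequence $(c_1,\dots,c_l)$ of distinct indices *null* for $g$ if $g(\sum_at^ae_{c_a})=0$ for all small $t>0$.

For small $t$, each rectifier has the sign of its first nonzero coefficient along the sequence. So $g$ agrees at these points with one linear map, and the sequence is null exactly when this map annihilates every $e_{c_a}$. Consequently, any increasing exponents may be used in the definition, and every prefix of a null sequence is null. Only finitely many maps can occur as $g_j$. We may therefore take $\varepsilon$ so small that $g_j(\sum_a\varepsilon^ae_{c_a})=0$ only for null sequences.

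**Proposition 4.** Let $h,q$ be positive integers, $R=2h(40q)^h$, and $w=R/q$. Let $U$ be a set of at least $\max\{M/2,4R\}$ indices. Let $g$ be a homogeneous one-layer map with at most $L$ rectifiers, whose supports $S_k$ satisfy $|S_k\setminus X|\le m$ for a set $X$ with $|X|\le ym$. Suppose that no null sequence in $U$ is longer than $R$. Put

$$\beta(l)=\frac{2yml}M+L\Bigl(\frac{2ml}M\Bigr)^{h+1},$$

and assume

$$(h+1)\beta(4R)\le R/10,\qquad\beta(w)\le1/10.\tag{11}$$

Then a uniformly random sequence of $w$ distinct indices from $U$ is null with probability at most $1-2^{-h-1}$.

*Proof:* An *obstacle* in a sequence is either one entry in $X$, or $h+1$ entries in a single set $S_k\setminus X$. A random sequence of length $l$ has at most $\beta(l)$ obstacles on average.

In a sequence without obstacles, each rectifier reads at most $h$ entries. For fixed small $t$, the function

$$\theta\mapsto g\Bigl(\sum_a\theta_at^ae_{c_a}\Bigr),\qquad\theta\in\{0,1\}^l,\tag{12}$$

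is then a vector of multilinear polynomials of degree at most $h$. Its zeros correspond exactly to the null subsequences.

Draw a random sequence of length $4R$. By (11) and Markov's inequality, with probability at least $9/10$ at least $3R$ entries belong to no obstacle. Among these entries, take a maximal family of disjoint nonnull subsequences of length at most $h$. By Lemma 1(iii) applied to (12), the entries left over form a null sequence, so there are at most $R$ of them. The family thus has at least $2R/h$ members.

Now retain each of the $4R$ entries independently with probability $1/(40q)$. Each of the following events has probability at most $1/10$.

- The family has at least $2R/h$ members, but none is retained in full. The probability is at most $\exp(-(2R/h)(40q)^{-h})=e^{-4}$.
- More than $w$ entries are retained. The expected number is $w/10$.
- At most $w$ entries are retained, and they contain an obstacle. Given its length, the retained sequence is uniform, so (11) applies.

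Hence, with probability at least $6/10$, the retained sequence has length at most $w$, has no obstacle, and makes (12) nonzero. Retain each of its entries once more with probability $1/2$. By Lemma 1(iii), the final sequence is nonnull and of length at most $w$ with probability at least $2^{-h-1}$.

Given its length, the final sequence is uniform. Every extension of a nonnull sequence is nonnull, so the same lower bound holds for a uniform sequence of length $w$. ∎

In both parts of the proof of Theorem 2, we divide the last $R=qw$ steps into $q$ *windows* of length $w$. Their endpoints are $j_a=s-R+aw$ for $0\le a\le q$.

*Proof of Theorem 2(a):* We may assume that $\lambda$ is a positive integer and $L=\lambda M$. Choose a positive integer $m$ with $200e\lambda m\le e^{m/10}$, and put

$$q=100\lambda m,\qquad w=\Bigl\lfloor\frac{M}{20000\lambda m^2q}\Bigr\rfloor,\qquad y=\Bigl\lfloor\frac M{100m}\Bigr\rfloor.$$

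Suppose that $n\le\eta M$, where $\eta>0$ is sufficiently small in terms of $\lambda$. Then $M\ge1/\eta$ is large, $j_0\ge M/5$, $y\ge M/(200m)$, and $n\le w/2$. Let

$$\mathcal N=\sum_{a\le n}2^a\binom La\le(2e\lambda/\eta)^{\eta M}.$$

We have $\binom L{\le y}\le(eL/y)^y\le e^{ym/10}$. By Proposition 3, $\tau$ fails to be narrow with probability at most $\mathcal Ne^{-M/2000}<1/2$. We obtain a contradiction by showing that it is also narrow with probability below $1/2$.

Let $\tau$ be narrow. In some window, from time $i$ to time $j=i+w$, at most $L/q$ rectifiers leave the active set. By (10), the set

$$D=X\cup\bigcup_{k\in I_i\setminus I_j}S_k$$

has at most $M/50$ elements.

For $i<t\le j$, consider the rectifiers $k\in I_i$ such that $v_k\notin V_j$ or $S_k$ meets $\{\tau_{i+1},\dots,\tau_{t-1}\}$. Let $K_t$ be the union of their sets $S_k$. None of them lies in $I_j$, by (F2), so $K_t\subseteq D$. Every rectifier of $I_i\setminus I_{t-1}$ is among them, by (F1).

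Put $\gamma_c=G_{\sigma_i}(J_Be_c,e_c)$. Call step $t$ *plain* if $V_t=V_{t-1}$ and $\tau_t\notin K_t$. At a plain step, no rectifier of $I_i\setminus I_{t-1}$ has $\tau_t$ in its support. So (F3) gives

$$\gamma_{\tau_t}=G_{\sigma_{t-1}}(J_Be_{\tau_t},e_{\tau_t})\in W_{t-1}\subseteq W_j.$$

Let $\Gamma\subseteq W_j$ be the span of these vectors over all plain steps, and let $Y=\{c\in U_i:\gamma_c\in\Gamma\}$. The space $V_t$ changes at most $n$ times, so

$$\tau_t\in Y\cup K_t\quad\text{in at least }w/2\text{ steps of the window.}\tag{13}$$

We next show that $Y$ is small. Let $Y'=(Y\cap U_j)\setminus D$. For $c\in Y'$ we have $G_{\sigma_j}(J_Be_c,e_c)=\gamma_c$, and hence $g_j(e_c)=0$. Join two elements of $Y'$ if they lie in a common $S_k$ with $k\in I_j$. This graph has at most $Lm^2/2$ edges.

The indicator vector of a set of pairwise nonadjacent vertices is a zero of $g_j$, because each active rectifier reads at most one of them. By (F4), such a set has at most $R$ elements. Lemma 1(ii) now gives

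$$|Y'|^2\le R(M+Lm^2)\le(M/100)^2.$$

Consequently,

$$|Y\cup K_t|\le|Y'|+|D|+w\le M/20.\tag{14}$$

Finally, fix a window and the prefix $\tau_1,\dots,\tau_i$. Specify $\sigma_i$, $B$, $B\cap I_j$, and at most $n$ indices $c$ whose vectors $\gamma_c$ span $\Gamma$. There are at most $\mathcal N^4$ specifications, where Lemma 1(i) counts the possible $\sigma_i$. For each specification, the set $Y\cup K_t$ is determined before $\tau_t$ is drawn. When this set satisfies (14), it contains $\tau_t$ with conditional probability at most $1/10$. By (13), the probability that $\tau$ is narrow is at most

$$q\,\mathcal N^4\,2^w10^{-w/2}.$$

This is below $1/2$ for small $\eta$, which proves (a). ∎

*Proof of Theorem 2(b):* We may assume $L\le M^{h+1}$. Put

$$m=\lceil20\ln(LM)\rceil,\quad y=n,\quad q=2^{h+2}nm,\quad R=2h(40q)^h,\quad w=R/q.$$

Since $m=O_h(\ln M)$ and $R^h=O_h((nm)^{h^2})$, it suffices to refute

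$$Lm^{h+1}R^h\le\eta M^{h+1}\tag{15}$$

for a sufficiently small $\eta=\eta(h)>0$.

Assume (15). As $L\ge M$, we have $R\le\eta^{1/h}M$. Also $nmw\le R$ and $w^{h+1}\le2h40^hR^h$. Therefore

$$\beta(4R)\le\bigl(8\eta^{1/h}+8^{h+1}\eta\bigr)R,\qquad\beta(w)\le2\eta^{1/h}+2^{h+2}h40^h\eta.$$

For small $\eta$, condition (11) holds, as do $4R\le M/2$, $q+3\le M$, and $j_0\ge M/5$. By Proposition 3, $\tau$ fails to be narrow with probability at most $(L+1)^{2n}e^{-nm/5}<1/2$.

We attach a *label* to each $\tau$ so that, for every $a$, the label and the first $j_a$ entries of $\tau$ determine $g_{j_a}$. The label has three parts.

First, it records $B$ and the decreasing sets $B\cap I_{j_a}$. There are at most $(L(q+2)+1)^n\le(LM)^n$ possibilities, and they determine all the spaces $V_{j_a}$.

Second, given $b^{j_0}$, there are at most $(2L+1)^n$ candidates for $\sigma_{j_0}$, by Lemma 1(i). The label records the position of $\sigma_{j_0}$ in their lexicographic list.

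Third, consider a window from $i$ to $j$. The nonzero signs of $\sigma_i$ persist. For $k\in I_i$, (9) gives

$$\ell_k(p_j)=\alpha_k(b^j-b^i)+v_k^Tz$$

with a single vector $z\in V_i\cap V_j^\perp$. Given $\sigma_i$, the first part of the label, and $\tau_1,\dots,\tau_j$, there are thus at most $(2L+1)^{\dim V_i-\dim V_j}$ candidates for $\sigma_j$. The label records the position of $\sigma_j$ in their list. The exponents sum to at most $n$ over all windows.

In total there are at most $(LM)^n(2L+1)^{2n}\le(LM)^{3n}$ labels.

Fix a label. At least $q-n$ windows have $V_i=V_j$, and the label identifies them. Take such a window, and a prefix of length $i$ that belongs to some narrow sequence with this label. The prefix determines $g_i$, which satisfies the hypotheses of Proposition 4 on $U_i$ by (10) and (F4). By (F3), every sequence with this label and prefix continues with $w$ entries that are null for $g_i$. So at most a fraction $1-2^{-h-1}$ of the continuations through the window can occur.

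Multiplying over these windows and summing over labels, the probability that $\tau$ is narrow is at most

$$(LM)^{3n}\bigl(1-2^{-h-1}\bigr)^{q-n}\le(LM)^{3n}e^{-nm}<1/2.$$

This contradiction refutes (15) and proves Theorem 2. ∎

## IV. Validation by Explicit Constructions

The network of [1] shows that Theorem 2(a) has the right order. Two constructions show how nearly Theorem 1 is attained.

**Theorem 3.** The following exact networks exist. For all data, each has a unique equilibrium, which is Lyapunov stable and attracts every trajectory.

(a) A median network, for odd $M$, with $n=3M-2$ and $L\le M^2$.

(b) A network for (4), for any integer $2\le K\le M$, with $n=\lceil(M-1)/(K-1)\rceil$ and $L\le3^Kn$.

Both networks are cascades. Each integrator has a *target* $\mu$, which is a Lipschitz function of the data and the earlier states, and it satisfies

$$\operatorname{sign}(u-\mu)\,\frac{du}{dt}\le-c|u-\mu|\tag{16}$$

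for a constant $c>0$. The vector field is continuous, so $du/dt=0$ exactly when $u=\mu$. The equilibrium is therefore unique.

Suppose that $\mu$ stays within $\theta$ of its equilibrium value $\mu^*$. By (16), $|u-\mu^*|-\theta$ then decays exponentially as long as it is positive. Induction along the cascade gives Lyapunov stability and global convergence. It remains to specify the integrators.

### A. Construction 1: The Median

Let $\Psi(t)=\sum_i|t-b_i|$, and let $x^*$ be the median. Since $M$ is odd, $\Psi(t)\ge\Psi(x^*)+|t-x^*|$. The median is one of the samples, so

$$\min_j\bigl(\Psi(b_j)\pm b_j\bigr)=\Psi(x^*)\pm x^*.$$

Use $M$ integrators with targets $\Psi(b_j)$, which share $\binom M2$ rectifiers. Compute each of the two minima with $M-1$ further integrators, whose targets have the form $\min\{a,a'\}=\frac12(a+a'-|a-a'|)$. Every integrator obeys $du/dt=\mu-u$, and the output is half the difference of the two minima. This proves (a).

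For $M=2s+1$, this network rejects $s$ outliers with $6s+1$ integrators. Theorem 1 requires $\Omega(s/\log^2s)$ at this size.

### B. Construction 2: Inequality Constraints

For $r\in\mathbf R^K$, define

$$\phi(r)=\int_0^\infty\prod_{i=1}^K\sin^2\Bigl(\frac{tr_i}2\Bigr)\frac{dt}{t^2}.$$

The product equals $\sum_\zeta c_\zeta\cos(t\zeta^Tr)$, summed over $\zeta\in\{-1,0,1\}^K$, with constants satisfying $\sum_\zeta c_\zeta=0$. The classical identity $\int_0^\infty(1-\cos at)t^{-2}dt=\pi|a|/2$ gives

$$\phi(r)=-\frac\pi2\sum_\zeta c_\zeta|\zeta^Tr|.$$

Thus $\phi$ is a one-layer map with at most $3^K$ rectifiers.

The integral shows that $0\le\phi(r)\le\frac\pi4\min_i|r_i|$, and that $\phi(r)>0$ when no $r_i$ is zero. Divide $\mathbf R^K$ into finitely many polyhedral cones on which both $\phi$ and $\min_i|r_i|$ are linear. Comparing them on the finitely many generators gives $\phi(r)\ge c'\min_i|r_i|$ for some $c'>0$.

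Now let

$$\frac{du}{dt}=\phi(r_1-u,\dots,r_K-u)-\sum_{i=1}^K\max\{0,u-r_i\},$$

and put $\mu=\min_ir_i$. For $u<\mu$, the right side is at least $c'(\mu-u)$. For $u>\mu$, it is at most $-(1-\pi/4)(u-\mu)$. So (16) holds. The rectifiers $|r_i-u|$ are already among those counted for $\phi$.

The first integrator reads $K$ data values. Each later one reads its predecessor and up to $K-1$ new values, and the last is the output. This proves (b) and completes the proof of Theorem 3. ∎

For $M\ge9$, take $K=\lfloor\log_3M\rfloor$. Among exact networks for (4) with a unique equilibrium and at most $M^2$ rectifiers, the least number of integrators then lies between $\Omega(M/\log^2M)$ and $O(M/\log M)$.

## V. Conclusion

For exact networks with one layer of limiters, an integrator count that grows with the number of samples cannot be avoided at polynomial size. With linearly many limiters, the count in the Wang–Peterson network can be reduced by at most a constant factor, already for the median. With a continuous choice of equilibria, polynomially many limiters save at most a squared logarithm in the number of rejected outliers, whichever criterion is used. The lower bounds concern only equilibria, so they apply equally to the fixed points of discrete-time networks of the same form.

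Two gaps remain. We have not determined whether $\log^2L$ in Theorem 1 can be replaced by $\log L$. We also do not know whether stability and convergence from every initial state, without a continuous choice of equilibria, force a nearly linear number of integrators at every polynomial size. For that case, the best bound proved here is (7).
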